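\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Parallelogram Proof of Compositional Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order robustness certificates for a neural network require a bound on
the Lipschitz constant of its Jacobian. The main theorem of Entesari, Sharifi,
and Fazlyab controls this constant under composition. We prove it directly from
the definitions, by applying the Lipschitz inequality of the outer function to
one pair of points. The argument covers all $\ell_p$ norms and the anchored
form of the theorem. It multiplies no Jacobians and needs no lemma relating
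Jacobian norms to Lipschitz constants. The standard proof is already short, and
our saving is in prerequisites rather than in displayed lines. We also derive
the accompanying single-layer bounds from one identity, which removes the
semidefinite program from their proof.
\end{abstract}

\section{Introduction}
A smooth classifier stays close to its linearization as long as its Jacobian
varies slowly. The relevant quantity is the \emph{curvature constant}, the
least $L_{Df}\geq 0$ with
\[
\|Df(x)-Df(y)\|\leq L_{Df}\|x-y\|\quad\forall x,y.
\]
Entesari, Sharifi, and Fazlyab \cite{esf} estimate it one layer at a time.
Their algorithm rests on their Theorem~3.1, which for a single norm reads
\[
L_{D(f\circ g)}\leq L_fL_{Dg}+L_{Df}L_g^2.
\]
The constants $L_f,L_g$ compare function values, whereas $L_{Df},L_{Dg}$
compare Jacobians. The standard proof works with Jacobians, so it must first
convert $L_f$ and $L_g$ into bounds on matrix norms. We work with function
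values, and no such conversion is needed.

\medskip\noindent\textbf{Our Contributions:}
\begin{itemize}[leftmargin=*]
\item We prove the composition theorem and its anchored form
\cite[Theorems 3.1 and 3.2]{esf}, with the same hypotheses and constants, by
completing a parallelogram. The argument uses no auxiliary lemma, and its
central inequality does not involve differentiability.
\item We give one short proof of the three single-layer estimates
\cite[Proposition 3.5, Theorems 3.8 and 3.9]{esf}. It avoids semidefinite
programming and extends the last of them to residual layers.
\end{itemize}

\subsection{Related Work}
\paragraph{Curvature Estimation:}
In the Euclidean norm the composition bound is classical. Roulet and Harchaoui
\cite[Lemma 4.3]{rh} use a recursion of this form for chains of computations.
Hessian bounds for scalar-valued networks are developed in \cite{sf,shf}.
Recently, \cite{ef} gave a composition rule for the Lipschitz constant of the
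Hessian, with an algorithm that uses a single-layer bound of \cite{esf}. The
simplest earlier proof of the composition theorem known to us is the
product-rule calculation given in \cite{esf}. We compare with it in
Section~\ref{sec:comparison}.

\paragraph{Finite Differences:}
The use of second differences to study compositions is not new. Four-point
estimates are a standard tool for differential equations driven by irregular
signals, where they are usually derived from the mean value theorem; see, e.g.,
Nualart and R\u{a}\c{s}canu \cite{nr}. Closest to our argument is the chain
rule for finite differences, treated in all orders by Duarte and Torres
\cite{dt}. The cancellation behind \eqref{eq:key} below is its second-order
case. We claim no novelty for this identity, only for its use as a direct route
to the theorems of \cite{esf}. Our proofs rely on none of the cited works.

\subsection{Preliminaries and Notation}
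Throughout, $p,q\in[1,\infty]$, and $p^*$ is the conjugate exponent of $p$. For
a matrix $W$, we write $\|W\|_{p\to q}$ for the induced norm, $\|W\|_q$ for
$\|W\|_{q\to q}$, $\|W\|_F$ for the Frobenius norm, and $W_{i,:}$ for row $i$.
Following \cite{esf}, the \emph{anchored} and \emph{global} Lipschitz constants
of a vector- or matrix-valued map $s$ are
\[
L_s^{p,q}(x)=\sup_{u\neq0}\frac{\|s(x+u)-s(x)\|_q}{\|u\|_p},
\qquad
L_s^{p,q}=\sup_xL_s^{p,q}(x),
\]
and $L_s^p$ stands for $L_s^{p,p}$. As there, the constants on the right-hand
side of a bound are understood to be finite.

\begin{definition}[Second difference]
The second difference of $s$ over the parallelogram with corner $x$ and sides
$u,v$ is
\[
\Delta_s(x;u,v)=s(x+u+v)-s(x+u)-s(x+v)+s(x).
\]
\end{definition}
If $s$ is differentiable and $x,u$ are fixed, the definitions of $Ds(x+u)$ and
$Ds(x)$ give, on subtraction,
\begin{equation}\label{eq:def}
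\Delta_s(x;u,v)=\big(Ds(x+u)-Ds(x)\big)v+o(\|v\|_q)
\qquad\text{as }v\to0.
\end{equation}

\section{Direct Derivation of Curvature Bounds}
We treat a composition of two functions first, and then specialize to residual
networks.

\subsection{Bounds for Composed Functions}
Suppose $g:\mathbb{R}^{n_1}\to\mathbb{R}^{n_2}$ and
$f:\mathbb{R}^{n_2}\to\mathbb{R}^{n_3}$ are differentiable, so that
$h=f\circ g$ is differentiable as well.

\begin{theorem}[Composition bound]\label{thm:main}
For all $p,q\in[1,\infty]$,
\[
L_{Dh}^{p,q}\leq L_f^qL_{Dg}^{p,q}+L_{Df}^{p,q}L_g^pL_g^q.
\]
\end{theorem}

The idea is to map three corners of a parallelogram by $g$ and complete their
images to a new parallelogram. The image of the fourth corner misses the new
fourth corner by $\Delta_g$, and $f$ magnifies this miss by at most $L_f^q$.
This gives the first term. The second difference of $f$ over the new
parallelogram gives the second. The proof is in Appendix~\ref{app:proofs}.

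Since the corner $x$ never moves, the same argument yields the anchored bound.

\begin{theorem}[Anchored composition bound]\label{thm:anchored}
For all $p,q\in[1,\infty]$ and all $x$,
\[
L_{Dh}^{p,q}(x)\leq L_f^qL_{Dg}^{p,q}(x)
+L_{Df}^{p,q}(g(x))\,L_g^p(x)\,\|Dg(x)\|_q.
\]
\end{theorem}

\begin{remark}
The choice $q=p^*$ gives Theorems 3.1 and 3.2 of \cite{esf}, and general $q$
gives their Remark~3.3. Their appendix also allows $L_{Df}^{r,q}L_g^{p,r}$ in
place of $L_{Df}^{p,q}L_g^p$. For that variant, measure the side $a$ in our
proof in the $\ell_r$ norm.
\end{remark}

\subsection{Bounds for Sequential Neural Networks}
Let $F_k=h^{k-1}\circ\cdots\circ h^0$ be the map computed by the first $k$
layers of a network with differentiable layers, and let $F_0$ be the identity.
Taking $f=h^k$ and $g=F_k$ in Theorem~\ref{thm:main} gives the recursion of
\cite[Corollary 3.4]{esf}.

\begin{corollary}
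We have $L_{DF_0}^{p,q}=0$ and
\[
L_{DF_{k+1}}^{p,q}\leq L_{h^k}^qL_{DF_k}^{p,q}
+L_{Dh^k}^{p,q}L_{F_k}^pL_{F_k}^q.
\]
The inequality persists if the constants on the right are replaced by upper
bounds.
\end{corollary}

To run this recursion one needs the curvature of a single layer
\[
h^k(x)=Hx+G\Phi(Wx).
\]
Here $\Phi$ applies to each coordinate a differentiable activation $\phi$ whose
derivative is $L_{\phi'}$-Lipschitz. Let $T$ be the diagonal matrix with
$T_{ii}=\|W_{i,:}\|_2$, and let $A$ be the matrix of the linear map
$e\mapsto\mathrm{vec}(G\,\mathrm{diag}(e)W)$. Write
$dh^k=\mathrm{vec}(Dh^k)$.

\begin{theorem}[Single-layer bounds]\label{thm:layer}
The layer $h^k$ satisfies
\begin{align}
L_{Dh^k}^{p,q}&\leq L_{\phi'}\|G\|_q\|W\|_q\|W\|_{p\to\infty},
\label{eq:layerp}\\
L_{Dh^k}^{2}\leq L_{dh^k}^{2}&\leq
L_{\phi'}\min\big\{\|A\|_2\|W\|_2,\ \|G\|_2\|TW\|_2\big\}.
\label{eq:layer2}
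\end{align}
Each entry of the minimum is at most $\|G\|_2\|W\|_2\|W\|_{2\to\infty}$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Inequality \eqref{eq:layerp} gives
Proposition~3.5 of \cite{esf}. The first entry of the minimum, with the last
assertion, gives their Theorem~3.8. The second entry gives their Theorem~3.9
when $H=0$ and $G=I$.

\subsection{Comparison with Existing Proofs}\label{sec:comparison}
The standard proof of Theorem~\ref{thm:main} starts from the formula
$Dh(x)=Df(g(x))Dg(x)$. It inserts a cross term, applies the triangle
inequality, and uses submultiplicativity on the two resulting matrix products.
This leaves the factors $\|Df\|_q$ and $\|Dg\|_q$, which do not occur in the
statement. They are removed by two applications of a separately proved lemma,
$\|Ds(x)\|_q\leq L_s^q(x)$ \cite[Lemma 1.2]{esf}.

Our estimate uses neither the product formula, nor submultiplicativity, nor that
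lemma. It uses that $Dh$ exists, which the statement presupposes. Each of the
five constants on the right-hand side enters once, through its definition. The
lemma has not merely been moved, since the Lipschitz constants of $f$ and $g$
are applied at finite scale, before any derivative appears. Indeed,
\eqref{eq:sides} and \eqref{eq:key} hold for Lipschitz maps between integer
lattices, which have no Jacobians. There they give the same composition bound,
with $L_{Ds}^{p,q}$ replaced by the least $C$ such that
$\|\Delta_s(x;u,v)\|_q\leq C\|u\|_p\|v\|_q$ for all $x,u,v$.

The gain has limits. Both proofs split the curvature into the same two
contributions, and our auxiliary corner plays the part of the cross term. For a
reader who takes the product formula and the lemma for granted, the standard
calculation is no longer than ours. It is as a proof from the definitions that
ours has fewer parts.

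For the single-layer bounds the proof is also much shorter. Theorem~3.9 of
\cite{esf} is obtained there by invoking the LipSDP theorem \cite{lipsdp},
solving its matrix inequality for symmetric slope bounds, and reducing the other
cases to that one. All of this is replaced by the identity
$\|\mathrm{diag}(e)W\|_F=\|Te\|_2$.

\section{Conclusion}
The global and anchored composition bounds both follow from one Lipschitz
inequality at the fourth corner of a parallelogram. Together with a row-by-row
computation for a single layer, this proves all four theorems of \cite{esf}
without that paper's lemmas and without semidefinite programming.

\section*{Impact Statement}
This note concerns the proofs of existing robustness guarantees. Its intended
effect is to make them easier to check.

\appendix
\section{Proofs of the Theorems}\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:main}}
\begin{proof}
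Fix $x,u$, and put $z=g(x)$, $a=g(x+u)-z$, and $b=g(x+v)-z$, so that
\begin{equation}\label{eq:sides}
\|a\|_p\leq L_g^p\|u\|_p,\qquad \|b\|_q\leq L_g^q\|v\|_q.
\end{equation}
The points $g(x+u+v)$ and $z+a+b$ differ by $\Delta_g(x;u,v)$. Their images
under $f$ differ by $\Delta_h(x;u,v)-\Delta_f(z;a,b)$, because the terms at the
other three corners cancel. Hence
\begin{equation}\label{eq:key}
\|\Delta_h(x;u,v)\|_q\leq L_f^q\|\Delta_g(x;u,v)\|_q+\|\Delta_f(z;a,b)\|_q.
\end{equation}
As $v\to0$, the vectors $z,a$ stay fixed and $b=O(\|v\|_q)$, so \eqref{eq:def}
applies to all three terms. With \eqref{eq:sides}, it gives
\[
\big\|\big(Dh(x+u)-Dh(x)\big)v\big\|_q\leq
\big(L_f^qL_{Dg}^{p,q}+L_{Df}^{p,q}L_g^pL_g^q\big)\|u\|_p\|v\|_q+o(\|v\|_q).
\]
Replacing $v$ by $tv$, dividing by $t$, and letting $t\downarrow0$ removes the
last term.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:anchored}}
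\begin{proof}
Repeat the argument with \eqref{eq:sides} replaced by
\[
\|a\|_p\leq L_g^p(x)\|u\|_p,\qquad
\|b\|_q\leq\|Dg(x)\|_q\|v\|_q+o(\|v\|_q),
\]
which hold by the definitions of $L_g^p(x)$ and $Dg(x)$. On the right of
\eqref{eq:key}, the expansion \eqref{eq:def} produces only the matrices
$Dg(x+u)-Dg(x)$ and $Df(z+a)-Df(z)$. Their norms are at most
$L_{Dg}^{p,q}(x)\|u\|_p$ and $L_{Df}^{p,q}(z)\|a\|_p$, respectively.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:layer}}
\begin{proof}
Fix $x,u$, and put $d_i=\phi'(W_{i,:}(x+u))-\phi'(W_{i,:}x)$. Then
\[
E:=Dh^k(x+u)-Dh^k(x)=G\,\mathrm{diag}(d)W,
\qquad |d_i|\leq L_{\phi'}|(Wu)_i|.
\]
Since $\|\mathrm{diag}(d)\|_q=\|d\|_\infty\leq
L_{\phi'}\|W\|_{p\to\infty}\|u\|_p$, we obtain \eqref{eq:layerp}.

For any vector $e$, summing squares row by row gives
$\|\mathrm{diag}(e)W\|_F=\|Te\|_2$. Applying $G$ to each column then gives
\begin{equation}\label{eq:rows}
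\|Ae\|_2=\|G\,\mathrm{diag}(e)W\|_F\leq\|G\|_2\|Te\|_2.
\end{equation}
Consequently,
\[
\|E\|_2\leq\|\mathrm{vec}(E)\|_2=\|Ad\|_2
\leq\min\big\{\|A\|_2\|d\|_2,\ \|G\|_2\|Td\|_2\big\}.
\]
The coordinatewise bound on $d$ gives $\|d\|_2\leq L_{\phi'}\|Wu\|_2$ and, as
$T$ is diagonal, $\|Td\|_2\leq L_{\phi'}\|TWu\|_2$. This proves
\eqref{eq:layer2}. The last assertion follows because
$\|A\|_2\leq\|G\|_2\|T\|_2$ by \eqref{eq:rows},
$\|TW\|_2\leq\|T\|_2\|W\|_2$, and
$\|T\|_2=\max_i\|W_{i,:}\|_2=\|W\|_{2\to\infty}$.
\end{proof}

\end{document}
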